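\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ES}{\widehat{ES}}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{The Exact Range of Validity of the Residual Bootstrap for Conditional Expected Shortfall}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heinemann and Telg (2018) validate a fixed-design residual bootstrap for the two-step estimator of the conditional Expected Shortfall at one fixed level. This paper treats the whole curve of levels, in a supremum norm standardized level by level, and lets the smallest level tend to zero. The bootstrap is shown to be consistent if and only if the innovations' quantile is unique at each level considered and the expected number of observations below the smallest level diverges. For fixed levels no density is needed, the volatility need not be monotone in its parameters, and twelfth moments of its logarithmic derivative are replaced by second moments. For vanishing levels we add a tail condition met by both normal and Student-$t$ innovations. We also obtain a simultaneous confidence band with exact asymptotic coverage that reaches from a fixed level down to the level $2/n$.
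\end{abstract}

\section{Introduction}

Financial institutions report the Expected Shortfall (ES) at several levels, some of which leave few observations in the tail. When returns follow a GARCH-type model, the conditional ES is commonly estimated in two steps: the volatility is fitted by quasi-maximum likelihood (QML), and the smallest residuals are averaged (Gao and Song, 2008; Francq and Zako\"ian, 2015). The resulting estimation risk is often assessed by resampling the residuals (Christoffersen and Gon\c{c}alves, 2005). It is then important to know at which levels resampling can be trusted.

Building on the Value-at-Risk results of Beutner et al.\ (2024), Heinemann and Telg (2018, Theorem 3), henceforth HT, prove that the fixed-design residual bootstrap is consistent at one fixed level $\alpha$. They assume a positive continuous density near the quantile, a volatility that is monotone in its parameters, and twelfth moments of volatility ratios and derivatives. Their simulations show severe under-coverage when $n\alpha$ is small, which a theory for fixed $\alpha$ cannot address.

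Work on vanishing levels in volatility models has mostly used extreme value estimators for heavy-tailed innovations. Hoga (2019) constructs pointwise intervals, and Li et al.\ (2023) construct simultaneous bands over sets of tail levels and propose a bootstrap for them. At such levels the first step is negligible (see also Girard et al., 2021), whereas at fixed levels it is not. More is known for directly observed i.i.d.\ data. Stigler (1973) shows that trimmed means have non-normal limits at non-unique quantiles, and Zwingmann and Holzmann (2016) show that the empirical ES can be asymptotically normal without a positive density. Beare and Kaji (2026) prove that the unstandardized integrated quantile process converges in the supremum norm exactly when the variance is finite and the quantile function is continuous, and that the bootstrap is then valid. Weighted bootstrap approximations for quantile and tail quantile processes are due to Cs\"org\H{o} and Mason (1989) and de Haan and Zhou (2024).

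In this paper we extend the theorem of HT in three ways. First, we prove consistency for the volatility parameters jointly with the entire standardized ES curve, on a range that contains fixed and vanishing levels at once. Second, we show that our two conditions on the levels are necessary as well as sufficient. Third, at fixed levels we remove the density and monotonicity conditions and most of the moment conditions. We then derive the coverage of the intervals of HT, uniformly in the level, and of a new simultaneous band. Light and heavy tails are treated together, without a second-order tail condition, a mixing condition or the removal of initial residuals.

Section 2 sets out the model. Section 3 gives the estimator, the assumptions and an asymptotic representation. Section 4 contains the bootstrap, the main theorem and the confidence statements, and Section 5 concludes. All proofs are in the Appendix.

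\section{Model}

The log-returns satisfy
\begin{equation}\label{model}
\epsilon_t=\sigma_t\eta_t,\qquad \sigma_t=\sigma_t(\theta_0),\qquad \sigma_t(\theta)=\sigma(\epsilon_{t-1},\epsilon_{t-2},\dots;\theta),\qquad t\in\mathbb Z,
\end{equation}
for a known measurable function $\sigma:\R^\infty\times\Theta\to(0,\infty)$ and an unknown $\theta_0\in\Theta\subset\R^r$. The innovations $\eta_t$ have cdf $F$ and left-continuous quantile function $Q$. The $\alpha$-quantile is unique exactly when $Q$ is continuous at $\alpha$. For any integrable quantile function $\tilde Q$ write
\[
\mu_\alpha[\tilde Q]=-\frac1\alpha\int_0^\alpha\tilde Q(u)\,du,\qquad\text{and put}\quad \mu_\alpha=\mu_\alpha[Q].
\]
For $x\in\R^n$, $\mu_\alpha[x]$ is this functional applied to the empirical quantile function of $x$. Let $\cF_t$ be generated by the returns up to time $t$. The object of interest is the ES of $\epsilon_{n+1}$ given $\cF_n$, namely
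\[
ES_{n,\alpha}=\mu_\alpha\,\sigma_{n+1},
\]
viewed as a function of $\alpha$.

\section{Estimation}

Let $\tilde\sigma_t(\theta)$ be $\sigma_t(\theta)$ with fixed numbers in place of $\epsilon_0,\epsilon_{-1},\dots$ The QML estimator $\hat\theta_n$ is a measurable minimizer over $\Theta$ of
\begin{equation}\label{qml}
\sum_{t=1}^n\Big\{\frac{\epsilon_t^2}{2\tilde\sigma_t^2(\theta)}+\log\tilde\sigma_t(\theta)\Big\}.
\end{equation}
The residuals $\hat\eta_t=\epsilon_t/\tilde\sigma_t(\hat\theta_n)$ have empirical quantile function $\hat Q_n$, and we set
\begin{equation}\label{est}
\hat\mu_{n,\alpha}=\mu_\alpha[\hat Q_n],\qquad \ES_{n,\alpha}=\hat\mu_{n,\alpha}\,\tilde\sigma_{n+1}(\hat\theta_n).
\end{equation}
HT average the residuals below the empirical quantile, and their proof treats this as the mean of a given number $n\alpha+O(1)$ of smallest residuals. At a fixed level such a mean differs from $\hat\mu_{n,\alpha}$ by $O_P(1/n)$. We use \eqref{est} because it is continuous in $\alpha$ and unambiguous under ties.

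Write $\nabla$ for differentiation in $\theta$, $D_t(\theta)=\nabla\log\sigma_t(\theta)$, $D_t=D_t(\theta_0)$, $\Omega=\EE[D_t]$ and $J=\EE[D_tD_t']$.

\begin{assumption}[Parameter space]\label{a1}
$\Theta$ is compact, and its interior contains a closed ball $\cV$ centered at $\theta_0$.
\end{assumption}
\begin{assumption}[Stationarity]
The process in \eqref{model} is strictly stationary and ergodic.
\end{assumption}
\begin{assumption}[Volatility]\label{a3}
For each sequence $x$, $\sigma(x;\cdot)$ is continuous on $\Theta$ and twice continuously differentiable on $\cV$. There is $\underline\omega>0$ with $\inf_\Theta\sigma_t(\theta)\ge\underline\omega$ a.s., and $\EE|\log\sigma_t|<\infty$. If $\sigma_t(\theta)=\sigma_t$ a.s., then $\theta=\theta_0$.
\end{assumption}
\begin{assumption}[Initial values]\label{a4}
For some $\rho\in(0,1)$ and an a.s.\ finite $C_1$, the difference $\sigma_t-\tilde\sigma_t$ on $\Theta$, and its first two derivatives on $\cV$, are bounded in norm by $C_1\rho^t$.
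\end{assumption}
\begin{assumption}[Innovations]
The $\eta_t$ are i.i.d., $\eta_t$ is independent of $\cF_{t-1}$, $F$ is continuous, $\EE[\eta_t^2]=1$ and $\kappa=\EE[\eta_t^4]<\infty$.
\end{assumption}
\begin{assumption}[Moments]
$\sup_\cV\|D_t(\theta)\|^p$ and $\sup_\cV\|\nabla^2\sigma_t(\theta)\|/\sigma_t(\theta)$ are integrable, with $p\ge2$ specified below, and $J$ is nonsingular.
\end{assumption}
\begin{assumption}[Scaling]\label{a7}
For each $\theta\in\cV$ there is $\chi(\theta)\in\R^r$ such that $\chi(\theta)'\nabla\sigma(x;\theta)=\sigma(x;\theta)$ for all $x$.
\end{assumption}

Assumption \ref{a7} is the scaling stability condition of HT, differentiated at the scale factor one. The other assumptions follow from theirs. HT require moments of orders $12$ and $6$ where we require $p$ and $1$, and also moments of orders $\pm12$ of $\sigma_t/\sigma_t(\theta)$, which we do not use. The next assumption is needed only for vanishing levels. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$, and $a\asymp b$ if also $b\lesssim a$.

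\begin{assumption}[Lower tail]\label{a8}
$Q(0+)=-\infty$. On some interval $(0,u_0]$, $Q$ is locally absolutely continuous with $uQ'(u)\asymp q(u)$ a.e., for a positive function $q$ that is regularly varying at zero.
\end{assumption}

If $F$ has a density $f$ in the lower tail, then $uQ'(u)=F(x)/f(x)$ at $x=Q(u)$. For $f(x)\asymp|x|^{-\nu-1}$, as in the Student-$t$ case, this gives $q(u)=u^{-1/\nu}$. For $f(x)\asymp|x|^k\exp(-b|x|^z)$ with $b,z>0$, as in the normal case, it gives $q(u)=(\log(1/u))^{1/z-1}$.

Assumptions \ref{a1}--\ref{a7} are in force throughout. We consider sets of levels $A_n$ of two kinds.
\begin{itemize}
\item[(F)] \emph{Fixed levels.} $A_n=A$ is a nonempty compact subset of $(0,1)$, and $p=2$.
\item[(V)] \emph{Vanishing levels.} $A_n=[a_n,\bar\alpha]$ with $0<a_n\to0$ and fixed $\bar\alpha\in(0,1)$. Here $p>2$ is arbitrary and Assumption \ref{a8} holds.
\end{itemize}
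The setting of HT is (F) with one level. The decisive condition is
\begin{equation}\label{C}
Q\text{ is continuous at every point of }\textstyle\bigcup_nA_n,\qquad\text{and}\qquad n\min A_n\to\infty.\tag{C}
\end{equation}

The estimation error grows without bound as $\alpha\to0$, so each level is measured in its own unit. Put
\[
f_\alpha(u)=(Q(\alpha)-Q(u))^+,\qquad s_\alpha^2=\alpha^{-2}\operatorname{Var}\big[(Q(\alpha)-\eta_t)^+\big]>0,
\]
and give $\R^r\times C(A_n)$ the norm $\|(x,g)\|_{A_n}=\|x\|+\sup_{\alpha\in A_n}|g(\alpha)|/s_\alpha$. We study
\[
Z_n=\sqrt n\,\big(\hat\theta_n-\theta_0,\ (\hat\mu_{n,\alpha}-\mu_\alpha)_{\alpha\in A_n}\big).
\]
Let $U_t=F(\eta_t)$ and $\GG_ng=n^{-1/2}\sum_{t=1}^n\big(g(U_t)-\int_0^1g\big)$, and define
\begin{equation}\label{LNW}
L_n(\alpha)=\frac{\GG_nf_\alpha}{\alpha},\qquad N_n=\GG_n(Q^2),\qquad W_n=\frac1{\sqrt n}\sum_{t=1}^n(D_t-\Omega)\big(Q^2(U_t)-1\big),
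\end{equation}
\begin{equation}\label{Lambda}
\Lambda_n(w)=\Big(\tfrac12J^{-1}(w+\Omega N_n),\ \big(L_n(\alpha)-\tfrac12\mu_\alpha N_n\big)_{\alpha\in A_n}\Big),\qquad w\in\R^r.
\end{equation}

\begin{theorem}[Asymptotic representation]\label{t1}
In setting (F) or (V), suppose \eqref{C} holds. Then $\|Z_n-\Lambda_n(W_n)\|_{A_n}\to0$ in probability. Moreover, the law of $W_n$ given $\cF_0$ and the order statistics of $\eta_1,\dots,\eta_n$ converges weakly, in probability, to $N(0,\Sigma)$, where $\Sigma=(\kappa-1)(J-\Omega\Omega')$.
\end{theorem}

The map $\Lambda_n$ depends on the sample only through the order statistics of the innovations. The dynamics of the model therefore enter through one $r$-dimensional vector, which is asymptotically independent of everything else in the representation.

\section{Bootstrap}

\subsection{Fixed-Design Residual Bootstrap}

The resampling scheme is that of HT, with one resample used for all levels.

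\begin{algorithm}[Fixed-design residual bootstrap]\label{alg1}\
\begin{enumerate}
\item Draw i.i.d.\ uniform $U_1^*,\dots,U_n^*$ independently of the data, and set $\epsilon_t^*=\tilde\sigma_t(\hat\theta_n)\hat Q_n(U_t^*)$.
\item Obtain $\hat\theta_n^*$ by minimizing \eqref{qml} with $\epsilon_t^{*2}$ in the numerator, leaving the functions $\tilde\sigma_t(\cdot)$ unchanged.
\item Set $\hat\eta_t^*=\epsilon_t^*/\tilde\sigma_t(\hat\theta_n^*)$, $\hat\mu^*_{n,\alpha}=\mu_\alpha[\hat\eta^*]$ and $\ES^*_{n,\alpha}=\hat\mu_{n,\alpha}^*\tilde\sigma_{n+1}(\hat\theta_n^*)$.
\end{enumerate}
\end{algorithm}

\subsection{Bootstrap Consistency}

Let $Z_n^*=\sqrt n\big(\hat\theta_n^*-\hat\theta_n,(\hat\mu^*_{n,\alpha}-\hat\mu_{n,\alpha})_{\alpha\in A_n}\big)$, and let $\PP^*$ and $\EE^*$ denote probability and expectation given the data. The bootstrap error is the bounded Lipschitz distance
\[
d_n=\sup_\phi\big|\EE^*[\phi(Z_n^*)]-\EE[\phi(Z_n)]\big|,
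\]
where $\phi$ ranges over the functions that are bounded by one and $1$-Lipschitz for $\|\cdot\|_{A_n}$.

In setting (V) the space changes with $n$, so we compare the two laws directly and not through a limit. Lemmas \ref{l1}--\ref{l4} in the Appendix show that $Z_n^*$ has the representation of Theorem \ref{t1} with $U_t^*$ in place of $U_t$. The order statistics of the two uniform samples have the same law, and Lemma \ref{l5} separates $W_n$ from them. This gives consistency under \eqref{C}. If \eqref{C} fails, the bootstrap law retains a random feature of the sample: either the fraction of residuals below a gap in the support, or the spacing of the two smallest residuals. Together these arguments give the main result.

\begin{theorem}[Bootstrap consistency]\label{t2}
Suppose Assumptions \ref{a1}--\ref{a7} hold. In each of the settings (F) and (V),
\[
d_n\to0\text{ in probability}\qquad\text{if and only if}\qquad\eqref{C}\text{ holds}.
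\]
If $A_n=\{\alpha\}$ and $Q$ is continuous at $\alpha$, then $Z_n\overset d\to N(0,\Gamma_\alpha)$, and $Z_n^*\overset{d^*}\to N(0,\Gamma_\alpha)$ in probability. Here $\Gamma_\alpha$ is the covariance matrix of
\[
\Big(\tfrac12J^{-1}D_t(\eta_t^2-1),\ \ \alpha^{-1}(Q(\alpha)-\eta_t)^+-\tfrac12\mu_\alpha(\eta_t^2-1)\Big).
\]
\end{theorem}

The last part is Theorem 3 of HT, with the same $\Gamma_\alpha$, under weaker assumptions. For the normal and Student-$t_6$ innovations in their simulations, the bootstrap is consistent on $[a_n,\bar\alpha]$ exactly when $na_n\to\infty$, however slowly. This gives a precise form to the remark of Gao and Song (2008) that $n\alpha$ is the effective sample size. The two kinds of failure have classical counterparts for merely directionally differentiable functionals (D\"umbgen, 1993) and for sample extremes (Bickel and Freedman, 1981).

\subsection{Bootstrap Confidence Intervals and Bands for ES}

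The first step below gives the three intervals of HT. The second uses
\[
\hat s_\alpha^2=\alpha^{-2}\operatorname{Var}^*\big[(\hat Q_n(\alpha)-\hat Q_n(U_1^*))^+\big].
\]
All quantiles are those of the exact bootstrap distribution, and $\gamma\in(0,1)$ is fixed.

\begin{algorithm}[Intervals and band]\label{alg2}\
\begin{enumerate}
\item Let $k^*_u$ be the $u$-quantile of $\ES^*_{n,\alpha}-\ES_{n,\alpha}$, and $\bar k_u^*$ that of its absolute value. The equal-tailed percentile, reversed-tails and symmetric intervals are
\[
\ES_{n,\alpha}-[k^*_{\gamma/2},k^*_{1-\gamma/2}],\qquad \ES_{n,\alpha}+[k^*_{\gamma/2},k^*_{1-\gamma/2}],\qquad \ES_{n,\alpha}+[-\bar k^*_{1-\gamma},\bar k^*_{1-\gamma}].
\]
\item Let $c_n^*$ be the $(1-\gamma)$-quantile of $\sup_{\alpha\in A_n}|\ES^*_{n,\alpha}-\ES_{n,\alpha}|/\hat s_\alpha$. The band has bounds $\ES_{n,\alpha}\pm c_n^*\hat s_\alpha$ for $\alpha\in A_n$.
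\end{enumerate}
\end{algorithm}

\begin{corollary}\label{c1}
In setting (F) or (V), suppose \eqref{C} holds. Each of the three intervals $I_{n,\alpha}$ satisfies
\[
\sup_{\alpha\in A_n}\big|\PP[ES_{n,\alpha}\in I_{n,\alpha}]-(1-\gamma)\big|\to0.
\]
\end{corollary}

The probability is unconditional, and the same sample determines the interval and its random target. HT appeal instead to two independent samples or to the sample-splitting argument of Beutner et al.\ (2021). Fernandes et al.\ (2026) obtain single-sample coverage for conditional expectiles under a contraction condition. Our argument uses only stationarity and ergodicity.

\begin{corollary}\label{c2}
In setting (V), suppose only that $a_n\ge2/n$. Then
\[
\PP\big[\,|\ES_{n,\alpha}-ES_{n,\alpha}|\le c_n^*\hat s_\alpha\text{ for all }\alpha\in[a_n,\bar\alpha]\,\big]\to1-\gamma,
\]
and $c_n^*\asymp\tilde\sigma_{n+1}(\hat\theta_n)\sqrt{n^{-1}\log\log(1/a_n)}$ with probability tending to one.
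\end{corollary}

Condition \eqref{C} is not needed here because the standardized supremum diverges, and the levels at which the bootstrap fails contribute only a bounded amount. The divergence is very slow, so the coverage may approach its limit slowly as well.

\section{Conclusion}

The fixed-design residual bootstrap reproduces the joint law of the volatility estimator and the standardized ES curve exactly when the relevant quantiles are unique and the number of tail observations diverges. The usual intervals are then valid uniformly in the level, and a simultaneous band costs only the square root of an iterated logarithm in width. The results are asymptotic and of first order, and we have not studied the band by simulation. They retain a finite fourth moment, a continuous innovation law and an interior parameter. Vanishing levels for innovations that are bounded below are not covered.

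\appendix
\section{Appendix}

\subsection{A Common Framework}

The symbols $O_P$ and $o_P$ refer to the joint law of the data and the bootstrap draws. A variable is $o_P(1)$ exactly when it tends to zero in $\PP^*$-probability, in probability. In uniform bounds, $O_P(1)$ factors do not depend on $t$, $u$ or $\alpha$. We treat two schemes at once.
\begin{center}
\begin{tabular}{lccccccc}
\hline
scheme & $\cG_0$ & $U_t$ & $Q_n$ & $\vartheta$ & $\tau$ & $l_t^\circ$ & $\hat e_t$\\ \hline
original & $\cF_0$ & $F(\eta_t)$ & $Q$ & $\theta_0$ & $\hat\theta_n$ & $\log\sigma_t$ & $\hat\eta_t$\\
bootstrap & $\sigma(\epsilon_t:t\in\mathbb Z)$ & $U_t^*$ & $\hat Q_n$ & $\hat\theta_n$ & $\hat\theta_n^*$ & $\log\tilde\sigma_t(\hat\theta_n)$ & $\hat\eta_t^*$\\ \hline
\end{tabular}
\end{center}
In both schemes $U_1,\dots,U_n$ are i.i.d.\ uniform and independent of $\cG_0$, while $Q_n$ and $\vartheta$ are $\cG_0$-measurable. The returns before time $t$ are measurable for $\cG_{t-1}=\cG_0\vee\sigma(U_1,\dots,U_{t-1})$. Definitions \eqref{LNW} and \eqref{Lambda} apply to both. Put
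\[
e_t=Q_n(U_t),\qquad h=\tau-\vartheta,\qquad\Delta=Q_n-Q,\qquad \Xi_n(\alpha)=\sqrt n\big(\mu_\alpha[\hat e]-\mu_\alpha[Q_n]\big),
\]
so that $(\sqrt n\,h,\Xi_n)$ is $Z_n$ or $Z_n^*$. Let $E_n$ and $V_n$ be the empirical cdf and quantile function of the $U_t$, and $\beta_n(u)=\sqrt n(E_n(u)-u)$. We use four elementary facts.

\emph{Weights.} For $x\in\R^n$ let $\|x\|_j=(n^{-1}\sum_t|x_t|^j)^{1/j}$. Sorting two vectors does not increase their $\|\cdot\|_j$-distance, for $1\le j\le\infty$. Also
\begin{equation}\label{dual}
\alpha\mu_\alpha[x]=\max\Big\{-\frac1n\sum_tw_tx_t:\ w\in[0,1]^n,\ \sum_tw_t=n\alpha\Big\}.
\end{equation}
The maximum is attained at $w_t=1\wedge(n\alpha-R_t+1)^+$, where $R_t$ is the rank of $x_t$ with ties broken arbitrarily. H\"older's inequality gives
\begin{equation}\label{lip}
|\mu_\alpha[x]-\mu_\alpha[y]|\le\alpha^{-1/j}\|x-y\|_j.
\end{equation}

\emph{A maximal inequality.} For a $\cG_0$-measurable function $g$, symmetrize, order the $U_t$, and apply Doob's $L^2$ inequality to the random signs. This gives
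\begin{equation}\label{max}
\EE\Big[\sup_{\alpha\le v}|\GG_n(g\one_{(0,\alpha]})|\ \Big|\ \cG_0\Big]\le4\Big(\int_0^vg^2\Big)^{1/2}.
\end{equation}

\emph{A law of large numbers.} Let $z_t=z(\epsilon_{t-1},\epsilon_{t-2},\dots)$ be integrable, and let $g_n$ be $\cG_0$-measurable with $\int g_n^2=O_P(1)$. Then
\begin{equation}\label{lln}
\frac1n\sum_tz_tg_n(U_t)=\EE[z_t]\int_0^1g_n+o_P(1).
\end{equation}
To see this, work on the event $\{\int g_n^2\le C\}$ and center $g_n$. The terms with $|z_t|\le M$ form a martingale average of variance at most $M^2C/n$. The rest has mean absolute value at most $2\sqrt C\,\EE[|z_t|\one_{\{|z_t|>M\}}]$. The ergodic theorem handles the centering.

Suppose $z_t(\theta)$ is continuous in $\theta$ with integrable supremum over $\cV$. Then \eqref{lln} for $z_t(\theta_0)$ remains true if on the left we use $z_t(\theta_t)$, for any random points with $\max_t\|\theta_t-\theta_0\|=o_P(1)$. This follows by applying \eqref{lln} to $|g_n|$ and the modulus of continuity of $z_t$ at $\theta_0$, whose mean tends to zero with the radius.

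\emph{Initial values.} Let $l_t=\log\sigma_t(\cdot)$, $\tilde l_t=\log\tilde\sigma_t(\cdot)$ and $Y_t=1+\sup_\cV\|D_t(\theta)\|$. A stationary integrable sequence is $o(t)$ a.s. Hence $Y_t=o(\sqrt t)$ and $\sup_\cV\|\nabla^2l_t\|=o(t)$ a.s. Assumptions \ref{a3} and \ref{a4} imply $\inf_{t\ge1}\inf_\Theta\tilde\sigma_t>0$ a.s. Therefore, for a fixed $\varrho\in(\rho,1)$ and an a.s.\ finite $K$,
\begin{equation}\label{init}
\sup_\Theta|\tilde l_t-l_t|+\sup_\cV\|\nabla\tilde l_t-\nabla l_t\|\le K\varrho^t.
\end{equation}

\subsection{Auxiliary Results}

\begin{lemma}\label{l1}
In both schemes $\int\Delta^4=o_P(1)$, and
\begin{gather}
\sqrt n\,h=\tfrac12J^{-1}(W_n+\Omega N_n)+o_P(1),\qquad\sqrt n\,\Omega'h=\tfrac12N_n+o_P(1),\label{h}\\
|\hat e_t-e_t|\le O_P(1)\,|e_t|\,(n^{-1/2}Y_t+\iota\varrho^t)\qquad\text{for }1\le t\le n,\label{res}\\
\frac1n\sum_t|\hat e_t-e_t+e_tD_t'h|=o_P(n^{-1/2}).\label{reslin}
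\end{gather}
Here $\iota=1$ in the original scheme and $\iota=0$ in the bootstrap scheme.
\end{lemma}

\begin{proof}
We first assume
\begin{equation}\label{E}
\vartheta=\theta_0+o_P(1),\qquad\int\Delta^4=o_P(1),\qquad\PP\Big[\int Q_n^2=1\Big]\to1.
\end{equation}
This is trivial in the original scheme, and Step 5 deduces it for the bootstrap. Put $\tilde x_t(\theta)=\tilde l_t(\theta)-l_t^\circ$ and $x_t(\theta)=l_t(\theta)-l_t(\vartheta)$, so that $|\tilde x_t-x_t|\le2K\varrho^t$. Then $\hat e_t=e_t\exp(-\tilde x_t(\tau))$, and $\tau$ minimizes
\[
\tilde M(\theta)=\sum_t\big\{\tfrac12e_t^2\exp(-2\tilde x_t(\theta))+\tilde x_t(\theta)\big\}.
\]
Define $M$ in the same way from $x_t$.

\emph{Step 1: consistency.} We use Wald's argument. We have $\tilde M(\vartheta)/n=\frac12+o_P(1)$. Fix $\theta_1\ne\theta_0$. Let $\overline x_{t,j}$ and $\underline x_{t,j}$ be the supremum and infimum of $l_t(\theta)-l_t(\theta')$ over $\theta\in\Theta$ within $1/j$ of $\theta_1$ and $\theta'\in\cV$ within $1/j$ of $\theta_0$. Then $\underline x_{t,j}\ge\log\underline\omega-\sup_\cV l_t$, which is integrable. By \eqref{lln} and \eqref{init},
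\[
\inf_{\|\theta-\theta_1\|\le1/j}\tilde M(\theta)/n\ge\EE\big[\tfrac12\big(\exp(-2\overline x_{t,j})\wedge j\big)+\underline x_{t,j}\wedge j\big]+o_P(1).
\]
As $j\to\infty$ the expectation increases to $\EE[\frac12\exp(-2x)+x]$ with $x=l_t(\theta_1)-l_t(\theta_0)$. This exceeds $\frac12$, since the integrand has its unique minimum $\frac12$ at $x=0$ and $\PP[x\neq0]>0$. Covering the complement of any open neighborhood of $\theta_0$ by finitely many such balls shows that $h=o_P(1)$.

\emph{Step 2: rate.} On $\cV$ we have $|x_t|\le CY_t$. By \eqref{init} and $Y_t=o(\sqrt t)$,
\begin{equation}\label{grad}
\sup_\cV\|\nabla\tilde M-\nabla M\|\le O_P(1)\sum_t(1+e_t^2)Y_t\exp(2CY_t)\varrho^t\le O_P(1)\sum_t(1+e_t^2)\varrho^{t/2}=O_P(1).
\end{equation}
Let $S_n=-n^{-1/2}\nabla M(\vartheta)=n^{-1/2}\sum_tD_t(\vartheta)(e_t^2-1)$. In the original scheme $S_n=W_n+\Omega N_n$. In the bootstrap scheme, on $\{\int Q_n^2=1\}$, the difference of the two sides has conditional mean zero and conditional second moment at most
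\[
\frac2n\sum_t\|D_t(\vartheta)-D_t\|^2\int(Q_n^2-1)^2+\frac2n\sum_t\|D_t\|^2\int(Q_n^2-Q^2)^2=o_P(1).
\]
Since $W_n$ and $N_n$ have bounded second moments, $S_n=W_n+\Omega N_n+o_P(1)=O_P(1)$.

The function $\psi(x)=\exp(-2x)-1+2x$ is nonnegative, and $\psi(x)\ge x^2$ for $|x|\le\frac14$. We have
\[
M(\tau)-M(\vartheta)=\sum_t(1-e_t^2)x_t(\tau)+\tfrac12\sum_te_t^2\psi(x_t(\tau)).
\]
By a second-order Taylor expansion of $x_t$ and \eqref{lln}, the first sum is $-\sqrt nS_n'h+o_P(1)n\|h\|^2$. Choose $y$ such that $\EE[D_tD_t'\one_{\{Y_t\le y\}}]$ is positive definite. Write $x_t(\tau)=D_t(\theta_t)'h$ with $\theta_t$ between $\vartheta$ and $\tau$. When $y\|h\|\le\frac14$, the second term is at least
\[
\tfrac12\sum_te_t^2\one_{\{Y_t\le y\}}(D_t(\theta_t)'h)^2\ge(c_0+o_P(1))\,n\|h\|^2
\]
for some $c_0>0$. On the other hand, \eqref{grad} and $\tilde M(\tau)\le\tilde M(\vartheta)$ give $M(\tau)-M(\vartheta)\le O_P(1)\|h\|$. Hence $h=O_P(n^{-1/2})$.

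\emph{Step 3: expansion.} On the segment from $\vartheta$ to $\tau$ we now have $\max_t|x_t|\le\|h\|\max_tY_t=o_P(1)$. By \eqref{lln}, uniformly on that segment,
\[
\frac1n\nabla^2M=\frac1n\sum_t\big\{(1-e_t^2\exp(-2x_t))\nabla^2l_t+2e_t^2\exp(-2x_t)\nabla l_t\nabla l_t'\big\}=2J+o_P(1).
\]
With probability tending to one $\nabla\tilde M(\tau)=0$, so $\nabla M(\tau)=O_P(1)$. This gives the first part of \eqref{h}. With $\chi=\chi(\theta_0)$, Assumption \ref{a7} gives $\chi'D_t=1$. Hence $J^{-1}\Omega=\chi$, $\chi'\Omega=1$ and $\chi'W_n=0$, which gives the second part.

\emph{Step 4: residuals.} By \eqref{init}, $|\tilde x_t(\tau)|\le\|h\|(Y_t+K)+\iota K\varrho^t$. The maximum of this bound over $t\le n$ is $O_P(1)$, and \eqref{res} follows. The left side of \eqref{reslin} is at most
\[
\frac{O_P(1)}n\sum_t|e_t|\big\{\varrho^t+\|h\|^2Y_t^2+\|h\|\,\|D_t(\theta_t)-D_t\|\big\}=o_P(n^{-1/2}).
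\]

\emph{Step 5: \eqref{E} for the bootstrap.} Apply Steps 1--4 to the original scheme. They give $\hat\theta_n=\theta_0+o_P(1)$. Multiplying the first-order condition $\sum_t(1-\hat\eta_t^2)\nabla\tilde l_t(\hat\theta_n)=0$ by $\chi(\hat\theta_n)'$ gives $\int\hat Q_n^2=1$. By \eqref{res} and $\max_tY_t=o(\sqrt n)$, we have $\|\hat\eta-\eta\|_4=o_P(1)$. The empirical quantile function of the $\eta_t$ tends to $Q$ in $L^4(0,1)$ a.s., because it converges a.e.\ and its $L^4$ norm converges to that of $Q$. Sorting now gives $\int(\hat Q_n-Q)^4=o_P(1)$.
\end{proof}

\begin{lemma}\label{l2}
In both schemes, $\sup_{0<\alpha\le1}\alpha\big|\mu_\alpha[\hat e]-\mu_\alpha[e]+\mu_\alpha\Omega'h\big|=o_P(n^{-1/2})$.
\end{lemma}

\begin{proof}
Let $x$ be $e$ or $\hat e$, with ranks $R_t$ and maximizing weights $w_t^x(\alpha)$ in \eqref{dual}. By \eqref{dual}, $\alpha(\mu_\alpha[\hat e]-\mu_\alpha[e])$ lies between the two values of $-n^{-1}\sum_tw_t^x(\alpha)(\hat e_t-e_t)$. In view of \eqref{reslin}, it suffices to show for both choices of $x$ that
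\begin{equation}\label{wl}
\sup_\alpha\Big\|\frac1n\sum_tw_t^x(\alpha)e_tD_t+\alpha\mu_\alpha\Omega\Big\|=o_P(1).
\end{equation}
Lemma \ref{l1} gives $\|x-Q(U)\|_2=o_P(1)$. As $F$ is bounded and uniformly continuous and $F(Q(u))=u$, we get $\|F(x)-U\|_1=o_P(1)$. Sorting and the Glivenko--Cantelli theorem then give $\|R/n-U\|_1=o_P(1)$. The weight $w_t^x(\alpha)$ can differ from $\one_{\{U_t\le\alpha\}}$ only if $|U_t-\alpha|\le|R_t/n-U_t|+1/n$. For every $\varepsilon>0$, the fraction of such $t$ is at most $2\varepsilon+o_P(1)$, uniformly in $\alpha$.

By the Cauchy--Schwarz inequality, we may therefore replace the average in \eqref{wl} by $n^{-1}\sum_t\one_{\{U_t\le\alpha\}}Q(U_t)D_t$. For each $\alpha$ this tends to $-\alpha\mu_\alpha\Omega$ by \eqref{lln}. Its oscillation over $[\alpha,\alpha']$ is at most $O_P(1)(E_n(\alpha')-E_n(\alpha))^{1/2}$, so the convergence is uniform.
\end{proof}

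The next lemma rests on the usual linearization of integrated quantiles; see Beare and Kaji (2026, Section 2.3) and the references there.

\begin{lemma}\label{l3}
In both schemes and for every $\alpha\in(0,1)$,
\begin{multline}\label{star}
\big|\sqrt n\,\alpha(\mu_\alpha[e]-\mu_\alpha[Q_n])-\alpha L_n(\alpha)\big|\le|\GG_n(\Delta\one_{(0,\alpha]})|\\
+|\beta_n(\alpha)|\big\{|Q(V_n(\alpha))-Q(\alpha)|+|\Delta(V_n(\alpha))|+2|\Delta(\alpha)|\big\}.
\end{multline}
For a compact set $A\subset(0,1)$, both $\sup_A|L_n|$ and $\sup_A|\Xi_n|$ are $O_P(1)$. If $Q$ is continuous at every point of $A$, then $\sup_A|\Xi_n(\alpha)-L_n(\alpha)+\frac12\mu_\alpha N_n|=o_P(1)$.
\end{lemma}

\begin{proof}
Let $G$ be the cdf belonging to $Q_n$. The empirical cdf of $e$ is $H=E_n\circ G$, and its quantile function is $Q_n\circ V_n$. By Fubini's theorem,
\begin{equation}\label{cake}
\alpha(\mu_\alpha[e]-\mu_\alpha[Q_n])=\int_\R\{H(x)\wedge\alpha-G(x)\wedge\alpha\}\,dx.
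\end{equation}
The integrand differs from $(H-G)(x)\one_{\{x<Q_n(\alpha)\}}$ only for $x$ between $Q_n(\alpha)$ and $Q_n(V_n(\alpha))$. There the absolute difference is $|H(x)-\alpha|\le|E_n(\alpha)-\alpha|$. Moreover,
\[
\sqrt n\int_{-\infty}^{Q_n(\alpha)}(H-G)\,dx=\GG_n\big((Q_n(\alpha)-Q_n)^+\big)=\alpha L_n(\alpha)+\Delta(\alpha)\beta_n(\alpha)-\GG_n(\Delta\one_{(0,\alpha]}).
\]
This proves \eqref{star}.

The first term on its right side is uniformly $o_P(1)$ by \eqref{max}. We also have $\sup|\beta_n|=O_P(1)$ and $\sup_u|V_n(u)-u|=o_P(1)$. The monotone functions $Q_n$ converge to $Q$ in $L^2$ in probability. Hence they are bounded in probability on compact sets, and they converge in probability at each continuity point of $Q$. So the braces in \eqref{star} are $O_P(1)$ uniformly on $A$.

If $Q$ is continuous at each point of $A$, cover $A$ by finitely many open intervals whose endpoints are continuity points and over which $Q$ increases by less than $\varepsilon$. Monotonicity then shows that the braces are $o_P(1)$ uniformly on $A$. Finally, $\alpha L_n(\alpha)=Q(\alpha)\beta_n(\alpha)-\GG_n(Q\one_{(0,\alpha]})$ is uniformly $O_P(1)$ on $A$ by \eqref{max}. Lemma \ref{l2} and \eqref{h} complete the proof.
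\end{proof}

We turn to setting (V). We may assume $p\le4$, and we put $c=\frac14(\frac12-\frac1p)\in(0,\frac1{16}]$. Let $-\lambda$ be the index of $q$. Unboundedness of $Q$ forces $\lambda\ge0$. Since $\kappa<\infty$, we have $q(u)\lesssim Q(u)-Q(u/2)\lesssim u^{-1/4}$ near zero, so $\lambda\le\frac14$. After shrinking $u_0$ we have $u_0<\bar\alpha$, and Potter's bounds (Bingham et al., 1987, Theorem 1.5.6) give
\begin{equation}\label{potter}
(u/v)^{c}\lesssim q(u)/q(v)\lesssim(v/u)^{5/16},\qquad0<u\le v\le u_0.
\end{equation}
In particular $q(u)\gtrsim u^c$, and
\begin{equation}\label{kar}
\int_0^vu^{z-1}q(u)^j\,du\lesssim v^zq(v)^j\qquad\text{whenever }z>5j/16.
\end{equation}
For $u\le\alpha\le u_0$ we have $f_\alpha(u)\lesssim q(\alpha)(\alpha/u)^{5/16}$, and $f_\alpha(u)\gtrsim q(\alpha)$ if $u\le\alpha/2$. Since $f_\alpha$ vanishes beyond $\alpha$, we also have $(1-\alpha)\int f_\alpha^2\le\alpha^2s_\alpha^2\le\int f_\alpha^2$. Thus, for $\alpha\le u_0$,
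\begin{equation}\label{orders}
\int f_\alpha^j\asymp\alpha q(\alpha)^j\quad(j=2,3),\qquad s_\alpha\asymp\frac{q(\alpha)}{\sqrt\alpha},\qquad|\mu_\alpha|\lesssim\alpha^{-1/4}\lesssim\alpha^cs_\alpha.
\end{equation}

\begin{lemma}\label{l4}
In setting (V), let $\delta=u_0/8$.
\begin{enumerate}
\item[(i)] In both schemes, $|\Xi_n(\alpha)-L_n(\alpha)|\le O_P(1)\,s_\alpha\{\alpha^c+(n\alpha)^{-c}\}$ for $1/n\le\alpha\le\delta$.
\item[(ii)] $|\hat s_\alpha/s_\alpha-1|\le O_P(1)(n\alpha)^{-c}$ for $1/n\le\alpha\le\delta$.
\item[(iii)] The two smallest residuals satisfy $\hat\eta_{(2)}-\hat\eta_{(1)}\ge q(1/n)P_n$, where $P_n$ converges in law to an a.s.\ positive variable with unbounded support.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: initial values.} Let $m=\lceil\log^2n\rceil$. In the original scheme, let $\check e_t=e_t$ for $t\le m$ and $\check e_t=\hat e_t$ for $t>m$. In the bootstrap scheme let $\check e=\hat e$. Markov's inequality on the events $\{\int|Q_n|^p\le C\}$ gives $n^{-1}\sum_t|e_tY_t|^p=O_P(1)$. So \eqref{res} implies
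\begin{equation}\label{check}
\|\check e-e\|_p=O_P(n^{-1/2}),\qquad\|\check e-e\|_\infty=O_P(n^{1/p-1/2})=O_P(n^{-4c}).
\end{equation}
We claim that $\|\hat e-\check e\|_1=O_P(1/n)$, and that with probability tending to one $\hat e$ and $\check e$ have the same $\lceil\sqrt n\,\rceil$ smallest entries.

Only the original scheme needs proof. There $|\eta_t|Y_t=o(t)$ a.s.\ and $m^3=o(\sqrt n)$, so \eqref{res} gives $|\hat\eta_t-\eta_t|\le O_P(1)t^{-2}$ for $t\le m$. This proves the first claim. By the Borel--Cantelli lemma, $\eta_t\ge Q(t^{-2})$ for all large $t$, and $Q(t^{-2})-Q(t^{-2}/2)\gtrsim t^{-2c}$. Given $\varepsilon>0$, there is thus a $t_0$ such that, for large $n$ and with probability at least $1-\varepsilon$,
\[
\eta_t\wedge\hat\eta_t\ge Q(t^{-2}/2)\ge Q(n^{-1/4})\qquad\text{for }t_0<t\le m.
\]
The terms with $t\le t_0$ are $O_P(1)$, while $Q(n^{-1/4})\to-\infty$. So with probability tending to one, $\hat e$ and $\check e$ have the same entries below $Q(n^{-1/4})$. With probability tending to one, the $\lceil\sqrt n\,\rceil$th smallest entry of $\check e$ is at most $Q(2n^{-1/2})+O_P(n^{-4c})$. The second claim follows because $Q(n^{-1/4})-Q(2n^{-1/2})\gtrsim n^{-c}$.

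\emph{Step 2: effect of the first step.} By \eqref{lip}, \eqref{orders} and \eqref{check},
\[
\sqrt n\,|\mu_\alpha[\check e]-\mu_\alpha[e]|\le O_P(1)\alpha^{-1/p}\le O_P(1)s_\alpha\alpha^{3c}.
\]
By Step 1 we may assume $\mu_\alpha[\hat e]=\mu_\alpha[\check e]$ for $\alpha\le n^{-1/2}$. For larger $\alpha$ we have $1/\alpha\le n\alpha$, and \eqref{lip} with $j=1$ gives
\[
\sqrt n\,|\mu_\alpha[\hat e]-\mu_\alpha[\check e]|/s_\alpha\le O_P(1)(n\alpha)^{-1/2}\alpha^{-c}\le O_P(1)(n\alpha)^{-c}.
\]
For (i), it remains to bound the right side of \eqref{star} by $O_P(1)\sqrt\alpha\,q(\alpha)(n\alpha)^{-c}$.

\emph{Step 3: quantiles.} The uniform order statistics have the law of $(\Gamma_i/\Gamma_{n+1})_{i\le n}$, where the $\Gamma_i$ are partial sums of standard exponential variables, and $\Gamma_i/i=1+O(i^{-1/4})$ a.s. Hence, uniformly in $u\in[1/n,1]$, the ratios $V_n(u)/u$ and $u/V_n(u)$ are $O_P(1)$, and $|V_n(u)/u-1|\le O_P(1)(nu)^{-1/4}$. Integrating $Q'$ and using \eqref{potter}, we obtain
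\begin{equation}\label{QV}
|Q(V_n(u))-Q(u)|\le O_P(1)q(u)(nu)^{-1/4},\qquad1/n\le u\le4\delta.
\end{equation}

To bound $\hat Q_n-Q$, use Step 1 in the original scheme. Up to an error $O_P(n^{-4c})$, $\hat Q_n(u)$ equals $Q(V_n(u))$ for $u\le n^{-1/2}$. For larger $u$ it lies, up to the same error, between $Q(V_n(u-m/n))$ and $Q(V_n(u+m/n))$, because $\hat e$ and $\check e$ differ in at most $m$ entries. In that range $|Q(u\pm m/n)-Q(u)|\lesssim q(u)m/(nu)\lesssim q(u)(nu)^{-1/4}$. Also $n^{-4c}\lesssim q(u)n^{-3c}$ for $u\ge1/n$. Consequently, in both schemes,
\begin{equation}\label{Delta}
|\Delta(u)|\le O_P(1)q(u)(nu)^{-2c},\qquad1/n\le u\le2\delta.
\end{equation}
For $u<1/n$ we have $|\Delta(u)|\le|\Delta(1/n)|+f_{1/n}(u)$, since $\hat Q_n$ is constant on $(0,1/n]$. By \eqref{potter}, $q(1/n)^2/n\lesssim vq(v)^2(nv)^{-3/8}$ for $1/n\le v\le\delta$. Together with \eqref{kar} and \eqref{orders}, these bounds yield
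\begin{equation}\label{Delta2}
\Big(\int_0^v\Delta^2\Big)^{1/2}\le O_P(1)\sqrt v\,q(v)(nv)^{-2c},\qquad1/n\le v\le\delta.
\end{equation}

\emph{Step 4: proof of (i).} Since $V_n(\alpha)/\alpha$ and its inverse are uniformly $O_P(1)$, the pointwise bounds of Step 3 show that the braces in \eqref{star} are at most $O_P(1)q(\alpha)(n\alpha)^{-2c}$. Cover $[1/n,\delta]$ by the blocks $(v/2,v]$ with $v=2^{-j}\delta\ge1/n$. The sum of $(nv)^{-c}$ over these blocks is bounded. Apply \eqref{max} on each block, first with $g=1$ and then with $g=\Delta$ and \eqref{Delta2}, and sum over the blocks. This gives
\[
\sup_\alpha\frac{|\beta_n(\alpha)|}{\sqrt\alpha\,(n\alpha)^c}=O_P(1),\qquad\sup_\alpha\frac{|\GG_n(\Delta\one_{(0,\alpha]})|}{\sqrt\alpha\,q(\alpha)(n\alpha)^{-c}}=O_P(1),
\]
and (i) follows.

\emph{Step 5: proof of (ii) and (iii).} With $\Delta=\hat Q_n-Q$, the triangle inequality for standard deviations gives $\alpha|\hat s_\alpha-s_\alpha|\le\sqrt\alpha\,|\Delta(\alpha)|+(\int_0^\alpha\Delta^2)^{1/2}$. So (ii) follows from \eqref{Delta} and \eqref{Delta2}. By Step 1 in the original scheme, for some $c_1>0$,
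\[
\frac{\hat\eta_{(2)}-\hat\eta_{(1)}}{q(1/n)}\ge c_1\int_{nU_{(1)}}^{nU_{(2)}}\frac{q(x/n)}{q(1/n)}\frac{dx}x+o_P(1)\ \overset d\to\ c_1\int_{\Gamma_1}^{\Gamma_2}x^{-\lambda-1}\,dx,
\]
because $q(x/n)/q(1/n)\to x^{-\lambda}$ locally uniformly. The limit is positive, and its support is unbounded since $\lambda\ge0$.
\end{proof}

\begin{lemma}\label{l5}
Let $\cH_0$ be generated by $\cG_0$ and the order statistics of $U_1,\dots,U_n$. In both schemes, the bounded Lipschitz distance between the law of $W_n$ given $\cH_0$ and $N(0,\Sigma)$ is $o_P(1)$.
\end{lemma}

\begin{proof}
It suffices to show that $W_n\overset d\to N(0,\Sigma)$ under $\PP[\,\cdot\,|B_n]$, along any subsequence and for any $B_n\in\cH_0$ with $\PP[B_n]$ bounded away from zero. Indeed, for bounded continuous $\phi$ take $B_n$ to be the event that $\EE[\phi(W_n)|\cH_0]$ exceeds its Gaussian value by $\varepsilon$. Then $\PP[B_n]\to0$. Applying this to $\pm\phi$ for $\phi$ in a countable convergence-determining class proves the lemma.

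Fix $w\in\R^r$ and $\varepsilon\in(0,1)$. Put $z_t=w'(D_t-\Omega)$, $g_t=Q^2(U_t)-1$, $\bar g_t=(n-t+1)^{-1}\sum_{j=t}^ng_j$ and $n'=\lfloor(1-\varepsilon)n\rfloor$. Then
\[
w'W_n=\underbrace{\frac1{\sqrt n}\sum_{t\le n'}z_t(g_t-\bar g_t)}_{I}+\underbrace{\frac1{\sqrt n}\sum_{j\le n}b_jg_j}_{II}+\underbrace{\frac1{\sqrt n}\sum_{t>n'}z_tg_t}_{III},\qquad b_j=\sum_{t\le j\wedge n'}\frac{z_t}{n-t+1}.
\]
The terms $II$ and $III$ are sums of martingale differences for $(\cG_t)$. We have $\EE[III^2]\le(\varepsilon+1/n)w'\Sigma w$. Summation by parts and the mean ergodic theorem give
\[
\max_j\EE[b_j^2]\le\frac4{\varepsilon^2n^2}\max_{i\le n}\EE[(z_1+\dots+z_i)^2]\to0,
\]
so $II=o_P(1)$.

Let $\cH_t=\cH_0\vee\cG_t$. Given $\cH_{t-1}$, the variable $U_t$ is drawn uniformly from the order statistics not yet used. So $I$ is a sum of martingale differences for $(\cH_t)$, also under $\PP[\,\cdot\,|B_n]$. Its conditional variances are $z_t^2/n$ times the empirical variance of $g_t,\dots,g_n$. Read backwards from $n$, the strong law shows that these empirical variances tend to $\kappa-1$, and $\bar g_t$ tends to zero, in probability and uniformly in $t\le n'$. The conditional variances therefore sum to $(1-\varepsilon)w'\Sigma w+o_P(1)$. Furthermore, $\max_t|z_t|=o_P(\sqrt n)$ and
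\[
\max_{t\le n'}\EE\big[g_t^2\one_{\{|g_t|>y\}}\big|\cH_{t-1}\big]\le\frac1{\varepsilon n}\sum_{j\le n}g_j^2\one_{\{|g_j|>y\}},
\]
where the mean of the right side tends to zero as $y\to\infty$. This gives the conditional Lindeberg condition. Convergence in probability persists under $\PP[\,\cdot\,|B_n]$, so the martingale central limit theorem gives $I\overset d\to N(0,(1-\varepsilon)w'\Sigma w)$ under these measures. Let $\varepsilon\to0$ and apply the Cram\'er--Wold device.
\end{proof}

\subsection{Proofs of the Main Results}

\begin{proof}[Proof of Theorem \ref{t1}]
The second assertion is Lemma \ref{l5}. We prove the first in both schemes:
\begin{equation}\label{rep}
\|(\sqrt n\,h,\Xi_n)-\Lambda_n(W_n)\|_{A_n}=o_P(1).
\end{equation}
The first component is covered by \eqref{h}. As $s_\alpha$ is bounded away from zero on compact subsets of $(0,1)$, Lemma \ref{l3} covers setting (F), and also every range $[\varepsilon,\bar\alpha]$ in setting (V). On $[a_n,\varepsilon]$ with $\varepsilon\le\delta$, Lemma \ref{l4}(i) and \eqref{orders} bound the standardized error by $O_P(1)\{\varepsilon^c+(na_n)^{-c}\}$, where the $O_P(1)$ factor does not depend on $\varepsilon$. Let $n\to\infty$ and then $\varepsilon\to0$.
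\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
\emph{Sufficiency.} The random map $\Lambda_n$ is $\cH_0$-measurable, is independent of $\cG_0$, and has the same law in both schemes. It is Lipschitz in $w$ with constant $\|J^{-1}\|/2$. Let $W\sim N(0,\Sigma)$ be independent of everything else. By \eqref{rep} and Lemma \ref{l5}, in both schemes,
\[
\sup_\phi\big|\EE[\phi(\sqrt n\,h,\Xi_n)\,|\,\cG_0]-\EE[\phi(\Lambda_n(W))]\big|=o_P(1).
\]
The second expectation is the same in both schemes. Taking expectations in the original scheme shows that $d_n=o_P(1)$. For a single level, $(N_n,L_n(\alpha))$ obeys the ordinary central limit theorem and is uncorrelated with $W_n$. Hence $\Lambda_n(W)\overset d\to N(0,\Gamma_\alpha)$.

\emph{Necessity of continuity.} Suppose $Q$ has a jump of size $g>0$ at a level $\alpha\in\bigcup_nA_n$. This level belongs to $A_n$ for all large $n$, so it suffices to show that the bootstrap fails for $\Xi_n(\alpha)$. Put $\xi=Q(\alpha)$. Then $F=\alpha$ on $[\xi,\xi+g]$, $F<\alpha$ to the left of this interval, and $F>\alpha$ to its right. In both schemes the functions $G$ and $H$ in \eqref{cake} tend to $F$ uniformly, in probability.

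Multiply the integrand of \eqref{cake} by $\sqrt n$. It is then bounded in absolute value by $\sup|\beta_n|=O_P(1)$. With probability tending to one, it equals $\beta_n(G(x))$ for $x<\xi-\varepsilon$ and vanishes for $x>\xi+g+\varepsilon$. Uniformly in $x\in[\xi+\varepsilon,\xi+g-\varepsilon]$ we have
\[
\sqrt n(G(x)-\alpha)=\zeta_n+o_P(1),\qquad\beta_n(G(x))=\beta_n(\alpha)+o_P(1).
\]
Here $\zeta_n=0$ in the original scheme and $\zeta_n=n^{-1/2}\sum_t(\one_{\{\eta_t\le\xi\}}-\alpha)$ in the bootstrap scheme. The second relation is the asymptotic equicontinuity of $\beta_n$. The first holds because no innovation lies inside the gap and, by \eqref{res}, $\sum_t(\hat\eta_t-\eta_t)^2=O_P(1)$, so that only $O_P(1)$ residuals move by $\varepsilon$ or more. Furthermore,
\[
\int_{-\infty}^\xi\beta_n(G(x))\,dx=\GG_n\big((\xi-Q_n)^+\big)=\alpha L_n(\alpha)+o_P(1),
\]
since the error has conditional variance at most $\int\Delta^2$. Letting $\varepsilon\to0$ and using Lemma \ref{l2}, we obtain, with $x^-=\max(-x,0)$,
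\[
\Xi_n(\alpha)=L_n(\alpha)-\tfrac12\mu_\alpha N_n-\frac g\alpha\big\{(\zeta_n+\beta_n(\alpha))^--\zeta_n^-\big\}+o_P(1).
\]

The pair $(L_n(\alpha)-\frac12\mu_\alpha N_n,\beta_n(\alpha))$ is independent of $\cG_0$ and has a centered Gaussian limit $(X,B)$ with $\operatorname{Var}B=\alpha(1-\alpha)$. Let $\Pi_\zeta$ be the law of $X-(g/\alpha)\{(\zeta+B)^--\zeta^-\}$. This expression is Lipschitz in $(X,B)$ uniformly in $\zeta$. Thus the true law tends to $\Pi_0$, while the bootstrap law is within $o_P(1)$ of $\Pi_{\zeta_n}$. For $\zeta>0$ the means of $\Pi_\zeta$ and $\Pi_0$ differ. By weak continuity in $\zeta$, their bounded Lipschitz distance has a positive minimum over $\zeta\in[1,2]$. In the bootstrap scheme $\PP[1\le\zeta_n\le2]$ has a positive limit, so $d_n$ is not $o_P(1)$.

\emph{Necessity of $na_n\to\infty$.} Suppose that $d_n=o_P(1)$ and that $na_n\le k$ along a subsequence, for a positive integer $k$. Take $\alpha=k/n\in A_n$, so that $s_\alpha/\sqrt n\asymp q(1/n)$. Since $L_n(\alpha)/s_\alpha$ has variance one, Lemma \ref{l4}(i) shows that $\sqrt n(\hat\mu_{n,\alpha}-\mu_\alpha)/s_\alpha$ is tight. For every $\pi>0$ there is therefore a constant $y$ such that
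\begin{equation}\label{tight}
\PP^*\big[|\hat\mu^*_{n,\alpha}-\hat\mu_{n,\alpha}|>y\,q(1/n)\big]\le\pi\qquad\text{with probability tending to one.}
\end{equation}

Consider the event that no $U_t^*$ lies in $(0,1/n]$, and the event that at least $k$ of them do. By the Poisson limit, both have probability at least $2\pi$ for some $\pi>0$ and all large $n$. Fix this $\pi$ and its $y$. On the first event $\mu_\alpha[e]\le-\hat\eta_{(2)}$, and on the second $\mu_\alpha[e]=-\hat\eta_{(1)}$. So on one of the two events, chosen according to the data,
\[
|\mu_\alpha[e]-\hat\mu_{n,\alpha}|\ge\tfrac12(\hat\eta_{(2)}-\hat\eta_{(1)})\ge\tfrac12q(1/n)P_n.
\]
By \eqref{check}, $\hat\mu^*_{n,\alpha}-\mu_\alpha[e]=O_P(n^{-4c})=o_P(q(1/n))$. On $\{P_n>4y\}$, the bootstrap probability in \eqref{tight} is thus at least $2\pi-o_P(1)$. By Lemma \ref{l4}(iii), $\PP[P_n>4y]$ is bounded away from zero. This contradicts \eqref{tight}.
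\end{proof}

For the corollaries, let $T_n(\alpha)$ be $\sqrt n(\ES_{n,\alpha}-ES_{n,\alpha})/\tilde\sigma_{n+1}(\hat\theta_n)$ in the original scheme and $\sqrt n(\ES^*_{n,\alpha}-\ES_{n,\alpha})/\tilde\sigma_{n+1}(\hat\theta_n)$ in the bootstrap scheme. The law of the continuous function $D_{n+1}(\cdot)$ does not depend on $n$. With \eqref{init}, this gives $\tilde l_{n+1}(\tau)-l^\circ_{n+1}=D_{n+1}'h+o_P(n^{-1/2})$. Therefore
\begin{equation}\label{T}
T_n(\alpha)=\big(1+O_P(n^{-1/2})\big)\Xi_n(\alpha)+\mu_\alpha[Q_n]\big(\sqrt n\,D_{n+1}'h+o_P(1)\big),
\end{equation}
with remainders that do not depend on $\alpha$.

\begin{proof}[Proof of Corollary \ref{c1}]
It suffices to treat an arbitrary sequence $\alpha=\alpha_n\in A_n$. The ratio $\mu_\alpha/s_\alpha$ is bounded, so we may pass to a subsequence along which it tends to a limit $b$. Put $X_n=(L_n(\alpha)/s_\alpha,W_n)$. By \eqref{orders} in the tail, and trivially at levels bounded away from zero, the Lyapunov ratio of the first component is $O((n\alpha)^{-1/2})$. With Lemma \ref{l5}, the law of $X_n$ given $\cG_0$ tends to $N(0,\operatorname{diag}(1,\Sigma))$ in probability.

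Theorem \ref{t1} gives $\mu_\alpha[Q_n]/s_\alpha=b+o_P(1)$. Also $(D_{n+1}-\Omega)'J^{-1}\Omega=0$. So \eqref{h}, \eqref{rep} and \eqref{T} imply
\[
T_n(\alpha)/s_\alpha=L_n(\alpha)/s_\alpha+\pi_n'W_n+o_P(1),\qquad\pi_n=\tfrac b2J^{-1}(D_{n+1}-\Omega).
\]
Let $v_n^2=1+\pi_n'\Sigma\pi_n$. In the bootstrap scheme $\pi_n$ is tight and $\cG_0$-measurable, so the conditional law of $T_n(\alpha)/(s_\alpha v_n)$ tends to $N(0,1)$ in probability. The bootstrap quantiles of this variable and of its absolute value then converge as well. All three coverage statements follow if the same variable is asymptotically standard normal in the original scheme. For that it suffices that $X_n$ and $D_{n+1}$ are asymptotically independent.

Let $\phi$ be bounded and Lipschitz, and let $\varphi$ be bounded and measurable. Put $\cF_{-\infty}=\bigcap_t\cF_t$. For fixed $j$, deleting the last $j$ summands of $X_n$ changes it by $o_P(1)$ and makes it $\cF_{n-j}$-measurable. Hence
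\[
\EE[\phi(X_n)\varphi(D_{n+1})]=\EE\big[\phi(X_n)\,\EE[\varphi(D_{n+1})|\cF_{n-j}]\big]+o(1).
\]
By stationarity, the $L^1$ distance between $\EE[\varphi(D_{n+1})|\cF_{n-j}]$ and $\EE[\varphi(D_{n+1})|\cF_{-\infty}]$ does not depend on $n$. It tends to zero as $j\to\infty$, by reverse martingale convergence. Since $\cF_{-\infty}\subset\cG_0$ and $\EE[\phi(X_n)|\cG_0]$ tends to a constant in probability, the expectation factorizes in the limit.
\end{proof}

The last proof uses two published results. First, on a suitable probability space there are Brownian bridges $B_n$ such that, for each $\nu\in[0,\frac14)$,
\begin{equation}\label{cchm}
\sup_{1/n\le u\le1-1/n}\frac{n^\nu|\beta_n(u)-B_n(u)|}{(u(1-u))^{1/2-\nu}}=O_P(1)
\end{equation}
(Cs\"org\H{o} et al., 1986). Second, let $\bar X=\sup|X|$ be a.s.\ finite, where $X$ is a separable centered Gaussian process with unit variances. Then
\begin{equation}\label{cck}
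\sup_x\PP[|\bar X-x|\le\varepsilon]\le4\varepsilon(\EE[\bar X]+1)
\end{equation}
(Chernozhukov et al., 2014, Corollary 2.1). Using \eqref{cck} in place of a limit law is their idea. Discarding the ends of the range is familiar from limit theorems of the type of Darling and Erd\H{o}s (1956).

\begin{proof}[Proof of Corollary \ref{c2}]
Put $\ell_n=\log\log(1/a_n)$, $K_n=\ell_n^{2/c}$ and $A_n^\circ=[K_na_n,1/K_n]$. Let
\[
\bar T_n=\sup_{A_n}|T_n(\alpha)|/\hat s_\alpha,\qquad\bar L_n=\sup_{A_n^\circ}|L_n(\alpha)|/s_\alpha.
\]

\emph{Step 1: Gaussian approximation.} For $\alpha\le\delta$ we have $\alpha L_n(\alpha)=\int_0^\alpha\beta_n\,dQ$. Define $X(\alpha)=(\alpha s_\alpha)^{-1}\int_0^\alpha B_n\,dQ$, which has variance one, and $\bar X_n=\sup_{A_n^\circ}|X|$. Since $\EE|\beta_n(u)|$ and $\EE|B_n(u)|$ are at most $\sqrt u$, \eqref{kar} and \eqref{orders} give
\begin{equation}\label{block}
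\EE\sup_{v/2\le\alpha\le v}\big(|L_n(\alpha)|/s_\alpha+|X(\alpha)|\big)\lesssim1,\qquad v\le\delta.
\end{equation}
In the same way, $\int_0^{1/n}|\beta_n-B_n|\,dQ=O_P(q(1/n)/\sqrt n)$. On $[1/n,\alpha]$ use \eqref{cchm} with $\nu=c$. By \eqref{potter} and \eqref{kar}, we find $|L_n(\alpha)/s_\alpha-X(\alpha)|\le O_P(1)(n\alpha)^{-c}$. So $\bar L_n=\bar X_n+O_P(\ell_n^{-2})$ on that probability space.

The set $A_n^\circ$ is covered by $O(\exp\ell_n)$ dyadic blocks. By \eqref{block}, Gaussian concentration on each block and a union bound, $\EE[\bar X_n]\lesssim\sqrt{\ell_n}$. The covariance of $B_n(u)$ and $B_n(v)$ lies between $0$ and $u^{3/5}v^{2/5}$. So \eqref{kar} gives $0\le\EE[X(\alpha)X(\alpha')]\lesssim(\alpha/\alpha')^{1/10}$ for $\alpha\le\alpha'$. Hence $A_n^\circ$ contains a geometric grid, with a number of points of order $\exp\ell_n$, on which all correlations are at most $\frac12$. Sudakov's inequality gives $\EE[\bar X_n]\gtrsim\sqrt{\ell_n}$. By Gaussian concentration, $\bar X_n=\EE[\bar X_n]+O_P(1)$. Thus $\bar X_n$ and $\bar L_n$ are of exact order $\sqrt{\ell_n}$ with probability tending to one.

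\emph{Step 2: the ends of the range.} We first show that $\sup_{A_n}s_\alpha/\hat s_\alpha=O_P(1)$. On $[k/n,\delta]$ the ratio is at most $2$ with probability close to one if $k$ is large, by Lemma \ref{l4}(ii). For the other levels we use
\[
\alpha^2\hat s_\alpha^2\ge(1-\bar\alpha)\int_0^\alpha(\hat Q_n(\alpha)-\hat Q_n(u))^2\,du,
\]
where the integral is nondecreasing in $\alpha$. For $\alpha\ge\delta$ the integral is at least $\delta^2\hat s_\delta^2$. For $2/n\le\alpha\le k/n$ it is at least $(\hat\eta_{(2)}-\hat\eta_{(1)})^2/n$, while $\alpha^2s_\alpha^2\lesssim q(1/n)^2/n$, and Lemma \ref{l4}(iii) applies.

By H\"older's inequality and \eqref{orders}, $|\mu_\alpha[Q_n]|\le O_P(1)\alpha^cs_\alpha$. Then \eqref{T} and Lemmas \ref{l3} and \ref{l4}(i) give $|T_n(\alpha)|/\hat s_\alpha\le O_P(1)(1+|L_n(\alpha)|/s_\alpha)$ on $A_n$. The set $A_n\setminus A_n^\circ$ is covered by $[\delta,\bar\alpha]$ and $O(\log\ell_n)$ dyadic blocks. By Lemma \ref{l3} and \eqref{block}, the supremum of $|T_n(\alpha)|/\hat s_\alpha$ over this set is $O_P(\log\ell_n)=o_P(\sqrt{\ell_n})$.

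\emph{Step 3: coverage.} On $A_n^\circ$ we have $\alpha^c+(n\alpha)^{-c}\le2\ell_n^{-2}$. By \eqref{T}, Lemma \ref{l4}(i)--(ii) and Steps 1--2, in both schemes,
\[
\bar T_n=\big(1+O_P(\ell_n^{-2})\big)\bar L_n+O_P(\ell_n^{-2})=\bar L_n+o_P(1/\ell_n).
\]
The variable $\bar L_n$ is independent of $\cG_0$ and has the same law in both schemes. Apply \eqref{cck} with $\varepsilon=2/\ell_n$. Since $\EE[\bar X_n]/\ell_n\to0$, we obtain in both schemes
\[
\sup_x\big|\PP[\bar T_n\le x\,|\,\cG_0]-\PP[\bar X_n\le x]\big|=o_P(1).
\]
By \eqref{cck}, $\bar X_n$ has a continuous cdf. For each small $\varepsilon>0$, the bootstrap quantile $\sqrt n\,c_n^*/\tilde\sigma_{n+1}(\hat\theta_n)$ therefore lies between the $(1-\gamma-\varepsilon)$- and $(1-\gamma+\varepsilon)$-quantiles of $\bar X_n$ with probability tending to one. These quantiles are deterministic and of exact order $\sqrt{\ell_n}$. The last display for the original scheme now places the coverage within $\varepsilon+o(1)$ of $1-\gamma$.
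\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Beare, B.K. and T. Kaji (2026). The integrated quantile process under heavy tails. arXiv:2612.17959.
\item Beutner, E., A. Heinemann and S. Smeekes (2021). A justification of conditional confidence intervals. \emph{Electronic Journal of Statistics} 15.
\item Beutner, E., A. Heinemann and S. Smeekes (2024). A residual bootstrap for conditional Value-at-Risk. \emph{Journal of Econometrics} 238, 105554.
\item Bickel, P.J. and D.A. Freedman (1981). Some asymptotic theory for the bootstrap. \emph{Annals of Statistics} 9.
\item Bingham, N.H., C.M. Goldie and J.L. Teugels (1987). \emph{Regular Variation}. Cambridge University Press.
\item Chernozhukov, V., D. Chetverikov and K. Kato (2014). Anti-concentration and honest, adaptive confidence bands. \emph{Annals of Statistics} 42.
\item Christoffersen, P. and S. Gon\c{c}alves (2005). Estimation risk in financial risk management. \emph{Journal of Risk} 7.
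\item Cs\"org\H{o}, M., S. Cs\"org\H{o}, L. Horv\'ath and D.M. Mason (1986). Weighted empirical and quantile processes. \emph{Annals of Probability} 14.
\item Cs\"org\H{o}, S. and D.M. Mason (1989). Bootstrapping empirical functions. \emph{Annals of Statistics} 17.
\item Darling, D.A. and P. Erd\H{o}s (1956). A limit theorem for the maximum of normalized sums of independent random variables. \emph{Duke Mathematical Journal} 23.
\item de Haan, L. and C. Zhou (2024). Bootstrapping extreme value estimators. \emph{Journal of the American Statistical Association} 119.
\item D\"umbgen, L. (1993). On nondifferentiable functions and the bootstrap. \emph{Probability Theory and Related Fields} 95.
\item Fernandes, M., V. Henriques and E.F. Mendes (2026). Estimation risk in conditional expectiles. arXiv:2609.02673.
\item Francq, C. and J.-M. Zako\"ian (2015). Risk-parameter estimation in volatility models. \emph{Journal of Econometrics} 184.
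\item Gao, F. and F. Song (2008). Estimation risk in GARCH VaR and ES estimates. \emph{Econometric Theory} 24.
\item Girard, S., G. Stupfler and A. Usseglio-Carleve (2021). Extreme conditional expectile estimation in heavy-tailed heteroscedastic regression models. \emph{Annals of Statistics} 49.
\item Heinemann, A. and S. Telg (2018). A residual bootstrap for conditional Expected Shortfall. arXiv:1811.11557.
\item Hoga, Y. (2019). Confidence intervals for conditional tail risk measures in ARMA--GARCH models. \emph{Journal of Business \& Economic Statistics} 37.
\item Li, S., L. Peng and X. Song (2023). Simultaneous confidence bands for conditional Value-at-Risk and Expected Shortfall. \emph{Econometric Theory} 39.
\item Stigler, S.M. (1973). The asymptotic distribution of the trimmed mean. \emph{Annals of Statistics} 1.
\item Zwingmann, T. and H. Holzmann (2016). Asymptotics for the expected shortfall. arXiv:1611.07222.
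\end{list}

\end{document}
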